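# Can One Head per Layer Connect Separated Knowledge? A Short Proof of the FTCT Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Wang (2025) proved that a Transformer can be nearly optimal on short fragments of a causal graph and also complete the graph's longest chains without error. Their proof builds a two-layer network with six heads and uses a separate embedding for every token–position pair. We give a shorter, self-contained proof with one head per layer, using only ordinary token and position embeddings. The first head tags each token with the preceding vertex. A deliberate tie in the second head's scores yields both the next vertex and the context tokens already used, and acyclicity of the graph removes the special cases of parent retrieval. The network fits inside the original architecture. The proof covers both hard attention and ordinary softmax.

## 1 Introduction

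A reader who finds the rule from $A$ to $B$ in one text, and the rule from $B$ to $C$ in another, can get from $A$ to $C$. Yin and Wang (2025) designed the task FTCT (Fragmented at Training, Chained at Testing) to study this skill in Transformers. Their main theorem, Theorem 5.4, says that one set of parameters achieves nearly minimal few-shot training loss and zero few-shot testing error. Most of the proof is the construction of a network that runs a certain next-token program. We shorten it by asking three questions: 1) What must the first layer record? 2) Must finding the next vertex and avoiding repeated context tokens be separate operations? 3) Must the network check whether a vertex has a parent?

On question 1), the original first layer has four heads, which treat commas, vertices, context tokens, equals signs and values differently. One rule serves all five types: record the latest earlier vertex and its position.

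On question 2), one average does both jobs. We arrange for the tokens after the latest vertex to tie in score with the earlier copies of the next vertex. Each context token then receives the attention mass of its vertex minus its own mass.

On question 3), no check is needed. The network always fetches the latest value of a graph vertex. When the current vertex has no parent in its line, the fetched vertex has no edge to it, so the value is ignored. Attention needs no rules for line breaks or for queries from noise vertices.

The table summarizes the result. Here $\mathcal A$ is the vocabulary, $\mathcal V$ is the graph's vertex set, $n$ bounds the text length, and $R$ counts the pairs (edge, parent value).

| | Yin and Wang (2025) | This paper |
|---|---|---|
| Heads in layers 1 and 2 | 4 and 2 | 1 and 1 |
| Token–position embeddings | used | not used |
| Residual dimension needed | more than $5\lvert\mathcal A\rvert n$ | $4(\lvert\mathcal A\rvert+n)$ |
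| Hidden ReLU units | $\lvert\mathcal A\rvert+\lvert\mathcal V\rvert+R$ | $\lvert\mathcal A\rvert-2+R$ |

## 2 Related Works

**Compositional generalization.** The task, the theorem, the underlying program and the plan of simulating that program are due to Yin and Wang (2025). So is the use of one ReLU unit per edge and parent value. Lemmas 4.1 and 4.2 below are versions of their Lemmas 5.1 and 5.2, reproved here. Our contribution is the construction in Lemma 4.3, which replaces the proof of their Lemma 5.3. We know of no other proof of their theorem.

**In-context learning.** Predicting the successor of an earlier matching token is the induction mechanism of Elhage et al. (2021) and Olsson et al. (2022). Two-layer, single-head constructions for Markov data appear in Bietti et al. (2023), Rajaraman et al. (2024) and Ekbote et al. (2025). Our second head uses this mechanism, and also handles sampling without replacement and parent retrieval.

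**Transformer expressivity.** We describe a head by the positions that it selects and averages, following Weiss et al. (2021). Positional tie-breaking, ReLU conjunctions and the approximation of hard attention by softmax are standard (Yang et al., 2024; 2025). General memorization theorems (Kajitsuka and Sato, 2024; Madden et al., 2024) need networks that grow with the number of contexts. For FTCT that number is in general exponential in the number of shots, so they do not give the theorem at the original size. Our proof invokes none of these results.

## 3 The FTCT Task

We write $[P]$ for the indicator of a statement $P$.

### 3.1 Causal Structure

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph whose vertices lie in a finite alphabet $\mathcal V_{\rm all}$. The other letters are *noise vertices*. A *chain* is a sequence of vertices with an edge from each to the next. The longest chain has finite length $N$, so $\mathcal G$ has no directed cycles or loops.

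Each $v\in\mathcal V_{\rm all}$ has a finite nonempty value set $\mathrm{VALS}(v)$ and a finite nonempty set of context tokens $\mathrm{CONT}(v)$. Context sets are pairwise disjoint, while value sets may overlap. Each edge $(u,v)$ carries a map $\mathrm{op}_{uv}:\mathrm{VALS}(u)\to\mathrm{VALS}(v)$.

The vocabulary $\mathcal A$ is the disjoint union of $\mathcal V_{\rm all}$, the set $\mathcal Q$ of all values, the context tokens, and four marks: equals sign $\mathsf{eq}$, comma $\mathsf{cm}$, question mark $\mathsf{qu}$ and line break.

### 3.2 Data Generation

**Step 1. Vertex order.** Draw a list $v_1,\dots,v_L$ of distinct vertices, with $L\ge2$. In training it is a chain of length less than $N$, interleaved with noise vertices. In testing it is a chain of length $N$. The distribution of these lists is otherwise arbitrary. (Distinctness of the noise vertices is implicit in Algorithm 1 of Yin and Wang.)

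**Step 2. Lines.** A *line* is a header followed by $L$ entries:

$$
v_L\ \mathsf{eq}\ \mathsf{qu}\ \ \underbrace{\mathbf c_1\ v_1\ \mathsf{eq}\ q_1}_{\text{entry }1}\ \mathsf{cm}\ \cdots\ \mathsf{cm}\ \underbrace{\mathbf c_L\ v_L\ \mathsf{eq}\ q_L}_{\text{entry }L}.
$$

The string $\mathbf c_j$ has length uniform on $\{1,\dots,|\mathrm{CONT}(v_j)|\}$. Its tokens are drawn uniformly without replacement from $\mathrm{CONT}(v_j)$. If $v_j$ has a predecessor $v_i$ in the chain, we call $v_i$ its *parent* and set $q_j=\mathrm{op}_{v_iv_j}(q_i)$. Otherwise $q_j$ is uniform on $\mathrm{VALS}(v_j)$. Given the order, the strings and the uniform values are independent.

**Step 3. Few-shot samples.** For $1\le k\le K$, a $k$-shot sample consists of $k+1$ lines drawn independently from one order and separated by line breaks. The *input* runs through the first comma of the last line, and the *label* is the rest. This defines $\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}$.

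A *prefix* $z=z_{1:T}$ is the input of a possible sample, from either distribution, followed by a proper and possibly empty initial part of its label. Let $n$ bound the length of all samples.

### 3.3 Training and Testing Loss

The few-shot training loss of a next-token predictor $P$ is

$$
\widehat L_{\rm train}(P)=-\sum_{k=1}^{K-1}\mathbb E_{\mathcal D_{\rm train}}\sum_{t=1}^{|\mathrm{lab}^k|-1}\log P\big(\mathrm{lab}^k_{t+1}\mid \mathrm{inp}^k+\mathrm{lab}^k_{1:t}\big).
$$

In testing, the predictor decodes greedily, with arbitrary tie-breaking, until the goal vertex $v_L$ has received a value. Let $\mathrm{dec}$ extract the vertex–value pairs of a text. The testing loss is

$$
L^k_{\rm test}(P)=\Pr_{\mathcal D_{\rm test}}\big(\mathrm{dec}(\text{generated text})\ne\mathrm{dec}(\mathrm{lab}^k)\big).
$$

Equation (1) of Yin and Wang prints this quantity minus one. We use the normalization of their theorem, in which perfect decoding has loss zero.

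## 4 One Head per Layer Runs the Underlying Program

### 4.1 Underlying Program

For a prefix $z$, define the set $S(z)$ of *admissible tokens* as follows.

| End of $z$ | $S(z)$ |
|---|---|
| a vertex | $\{\mathsf{eq}\}$ |
| a value | $\{\mathsf{cm}\}$ |
| the comma before entry $j$ | $\mathrm{CONT}(v_j)$ |
| the first $h\ge1$ context tokens $c_1,\dots,c_h$ of entry $j$ | $\{v_j\}\cup(\mathrm{CONT}(v_j)\setminus\{c_1,\dots,c_h\})$ |
| $v_j\ \mathsf{eq}$, where $v_j$ has parent $u$ with value $q$ in this line | $\{\mathrm{op}_{uv_j}(q)\}$ |
| $v_j\ \mathsf{eq}$, where $v_j$ has no parent | $\mathrm{VALS}(v_j)$ |

The program $P_{\rm prog}(\cdot\mid z)$ is the uniform distribution on $S(z)$. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *Under either distribution, the token after a prefix $z$ is uniform on $S(z)$. Hence $P_{\rm prog}$ minimizes $\widehat L_{\rm train}$ among all predictors.*

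**Lemma 4.2.** *A decoder that always chooses an admissible token has $L^k_{\rm test}=0$ for $1\le k\le K$.*

### 4.2 Two Heads Suffice to Simulate the Program

We use the architecture of Yin and Wang, recalled in Appendix B. It adopts the *hard convention*, in which each softmax is replaced by the uniform distribution on the maximizers. Put $R=\sum_{(u,v)\in\mathcal E}|\mathrm{VALS}(u)|$.

**Lemma 4.3.** *In the hard convention, there is a two-layer Transformer with one head per layer and $|\mathcal A|-2+R$ hidden units whose logits $\ell(z)$ satisfy $\arg\max\ell(z)=S(z)$ for every prefix $z$.*

Appendix C gives the construction. The three lemmas yield the theorem, as shown in Appendix D.

**Theorem 4.4.** *For every $\epsilon>0$ there is a Transformer $\theta^*$, of the size given in Lemma 4.3, such that*

$$
\big|\widehat L_{\rm train}(\theta^*)-\inf_\theta\widehat L_{\rm train}(\theta)\big|<\epsilon,
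\qquad
L^k_{\rm test}(\theta^*)=0\quad(k=1,\dots,K).
$$

*The infimum may range over Transformers of all sizes. The statement holds with ordinary softmax and in the hard convention. In the latter, the training gap is exactly zero.*

Adding zero heads and zero units gives a network of exactly the original shape. Theorem 4.4 therefore contains Theorem 5.4 of Yin and Wang.

## 5 Conclusion

The FTCT theorem follows from tagging every token with the preceding vertex and taking one average over the tagged text. Like the original, this is an expressivity result for a bounded context length. It does not say that training finds these parameters. Indeed, the trained two-layer, single-head model in Table 1 of Yin and Wang falls short of perfect accuracy.

## A Proofs for the Program

### A.1 Proof of Lemma 4.1

A prefix contains a complete line, so it determines the vertex order. Every row of the table except the fourth then restates Step 2.

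For the fourth row, put $r=|\mathrm{CONT}(v_j)|$. Given its first $h$ tokens, $\mathbf c_j$ has length uniform on $\{h,\dots,r\}$. Thus $v_j$ comes next with probability $1/(r-h+1)$. The $r-h$ unused tokens share the remaining probability equally, so the next token is uniform on $S(z)$.

Consequently $\widehat L_{\rm train}(P)$ is a finite sum of the cross-entropies $-\sum_aP_{\rm prog}(a\mid z)\log P(a\mid z)$, with nonnegative weights that do not depend on $P$. By Gibbs' inequality, $P_{\rm prog}$ minimizes each term. ∎

### A.2 Proof of Lemma 4.2

By Lemma 4.1, each admissible token has positive conditional probability under $\mathcal D_{\rm test}$. By induction, the text remains an initial part of a possible test sample, and it becomes a complete sample within $n$ steps.

The input fixes the vertex order and the first value of the last line. Since a test order is a chain, these determine every vertex–value pair of the label. The generated pairs are therefore correct. ∎

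## B Transformer Architecture

A token $a$ at position $t\le n$ has embedding $e(a,t)=W_{\rm tok}(a)+p_t+W_{\rm comp}(a,t)$. The vectors $W_{\rm tok}(a)$, $p_t$ and $W_{\rm comp}(a,t)$ form an orthonormal family. The initial state has five blocks, $x_t=(e(z_t,t),0,0,0,0)$. A layer with one head updates all positions by

$$
x_t\leftarrow x_t+W_V\sum_{s\le t}\operatorname{softmax}_s\big(x_s^\top W_K^\top W_Qx_t\big)\,x_s .
$$

With several heads, the updates are added. After the last layer, the logits are $\ell(z)=W_{O_2}\operatorname{relu}(W_{O_1}x_T+W_B)$, and the prediction is $\operatorname{softmax}\ell(z)$.

We never read $W_{\rm comp}$ or the fifth block. Deleting them gives the dimension $4(|\mathcal A|+n)$ stated in Section 1.

## C Proof of Lemma 4.3

We use two elementary facts.

**Available scores.** Inner products with $W_{\rm tok}(a)$ and $p_i$ read $[z_t=a]$ and $[t=i]$ from $e(z_t,t)$. So any function of the token alone or of the position alone, including a constant, is linear in the embedding. A head can have any score $\sum_i\langle f_i,x_t\rangle\langle g_i,x_s\rangle$, by taking $W_K=I$ and $W_Q=\sum_ig_if_i^\top$. This includes comparisons such as $[s<t]=\sum_i[t=i][s<i]$, and equality tests between stored tokens or stored positions.

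**Selecting the latest position.** Suppose that some position $s\le t$ satisfies two conditions $P$ and $P'$. Then the integer score

$$
s+n[P(s)]+n[P'(s)] \tag{1}
$$

has a unique maximizer, the latest such position. Indeed, the score exceeds $2n$ exactly when both conditions hold.

### C.1 First Layer

Use the score

$$
s+n[s<t]+n[z_s\in\mathcal V_{\rm all}],
$$

and let $W_V$ copy block 1 to block 2. Since $z_1=v_L$ is a vertex, (1) shows that each $t\ge2$ attends to the latest vertex position $\tau_t<t$. Position 1 attends to $\tau_1=1$.

Call $y_t=z_{\tau_t}$ the *tag* of $t$. The first two blocks now hold $e(z_t,t)$ and $e(y_t,\tau_t)$.

### C.2 Second Layer

Use the score

$$
\underbrace{[y_s=y_t]+[\tau_s=\tau_t]+[z_s\in\mathcal V_{\rm all}]}_{\text{matching term}}
\;+\;4\,[z_t=\mathsf{eq}]\,\underbrace{\big(s+n[z_s\in\mathcal Q]+n[y_s\in\mathcal V]\big)}_{\text{retrieval term}},
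$$

and let $W_V$ copy blocks 1 and 2 to blocks 3 and 4.

Among the positions $s$ that $T$ attends to, let $\mu(a)$ be the fraction with $z_s=a$, and let $\nu(u)$ be the fraction with $y_s=u$. Both are linear functions of the final state $x_T$.

### C.3 Output Layer

Give each token other than $\mathsf{qu}$ and the line break one hidden unit, which is added to that token's logit:

$$
\begin{aligned}
H_{\mathsf{eq}}&=\operatorname{relu}\big(2[z_T\in\mathcal V_{\rm all}]\big),\\
H_{\mathsf{cm}}&=\operatorname{relu}\big(2[z_T\in\mathcal Q]\big),\\
H_v&=\operatorname{relu}\big(\mu(v)-[z_T=\mathsf{cm}]\big) && (v\in\mathcal V_{\rm all}),\\
H_c&=\operatorname{relu}\big(\mu(v)-\mu(c)\big) && (c\in\mathrm{CONT}(v)),\\
H_q&=\operatorname{relu}\big(2[q\in\mathrm{VALS}(y_T)]-2[z_T\ne\mathsf{eq}]\big) && (q\in\mathcal Q).
\end{aligned}
$$

For each $(u,v)\in\mathcal E$ and $q\in\mathrm{VALS}(u)$, also add the *edge unit*

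$$
H_{u,v,q}=\operatorname{relu}\big([z_T=\mathsf{eq}]+[y_T=v]+\nu(u)+\mu(q)-3\big)
$$

to the logit of $\mathrm{op}_{uv}(q)$. There are $|\mathcal A|-2+R$ units in total.

Vertex and context logits are always at most 1. Value logits vanish unless $z_T=\mathsf{eq}$. We now check that $\arg\max\ell(z)=S(z)$.

**Case 1: $z_T$ is a vertex or a value.** The required mark has logit 2, and every other logit is at most 1.

**Case 2: $z_T$ is a comma or a context token.** For some $2\le j\le L$ and $h\ge0$, the prefix ends with

$$
v_{j-1}\ \underbrace{\mathsf{eq}\ q_{j-1}\ \mathsf{cm}\ c_1\cdots c_h}_{\text{the positions }s\text{ with }\tau_s=\tau_T}.
$$

Only the matching term contributes to the score. The braced positions score exactly 2. Any other position scores at most 2, with equality exactly when it holds a vertex with tag $v_{j-1}$.

Since $v_{j-1}\ne v_L$, the vertex $v_{j-1}$ occurs in no header. It occurs once in each earlier line, and there the next vertex is $v_j$. So the head attends to the braced positions and to $k\ge1$ copies of $v_j$.

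Hence $v_j$ is the only vertex of positive mass, and $c_1,\dots,c_h$ are exactly the context tokens of positive mass. The largest logit is therefore $\mu(v_j)>0$. It is attained exactly by the unused tokens of $\mathrm{CONT}(v_j)$ and, when $h\ge1$, by $v_j$. This set is $S(z)$.

**Case 3: $z$ ends with $v_j\ \mathsf{eq}$.** Here $y_T=v_j$. The token units contribute 2 on $\mathrm{VALS}(v_j)$ and at most 1 elsewhere. If $v_j$ is a noise vertex, no edge unit is active, and the maximizers are $\mathrm{VALS}(v_j)$.

Suppose that $v_j\in\mathcal V$. The first line contains a value with tag in $\mathcal V$, so by (1) the retrieval term selects the latest such value. After multiplication by 4 it wins by at least 4, while the matching term lies in $[0,3]$. The head thus attends to that position alone.

Let $q$ be its value and $u$ its tag. If $(u,v_j)\in\mathcal E$, then $H_{u,v_j,q}=1$ is the only active edge unit. Otherwise no edge unit is active.

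- If $v_j$ has a parent, that parent is $u$, and $q$ is its value in the current line. Then $\mathrm{op}_{uv_j}(q)$ has logit 3 and is the unique maximizer.
- If $v_j$ starts the chain, then $u$ is the last vertex of the chain, read from the previous line. An edge $(u,v_j)$ would close a cycle. So no edge unit is active, and the maximizers are $\mathrm{VALS}(v_j)$.

In every case the maximizers form $S(z)$. ∎

## D Proof of Theorem 4.4

In the hard convention, the network of Lemma 4.3 predicts $P_{\rm prog}$ on every prefix. Lemmas 4.1 and 4.2 give both conclusions, with training gap zero.

For ordinary softmax, consider tables that assign a logit vector to each of the finitely many prefixes. Let $U$ be the set of tables with two properties:

1. The softmax predictor has training loss below $\widehat L_{\rm train}(P_{\rm prog})+\epsilon$.
2. At every prefix, each admissible token has a strictly larger logit than each inadmissible token.

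The set $U$ is open. By Lemmas 4.1 and 4.2, any network whose table lies in $U$ satisfies the theorem. By Lemma 4.3, $\operatorname{softmax}(\beta\ell(z))\to P_{\rm prog}(\cdot\mid z)$ as $\beta\to\infty$, and $\beta\ell\in U$ for some finite $\beta$.

Multiply $W_{O_2}$ by this $\beta$, multiply the two query matrices by $\alpha_1$ and $\alpha_2$, and use ordinary softmax throughout. For fixed $\alpha_2$, the first-layer states tend to their hard values as $\alpha_1\to\infty$, and the logits are continuous in these states. If we then let $\alpha_2\to\infty$, the table tends to $\beta\ell$. Since $U$ is open, choosing first $\alpha_2$ and then $\alpha_1$ large enough puts the table in $U$. ∎
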